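# The Exact Load of Cache-aided Retrieval from Sufficiently Blind Servers with Near-Minimum Storage and a Large Library

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies $K$ users, each with a cache of $M$ files, who securely and privately retrieve linear functions of $N$ files from distributed servers. Any $I$ servers learn nothing about the files. Any $J$ servers, of which up to $A\le I$ are adversarial, suffice for error-free decoding. Let $L=J-I-2A$ and $G=1+\lfloor I/L\rfloor$.

We prove a lower bound on the communication load that holds for arbitrary, possibly nonlinear, storage, placement and delivery. Let $N\to\infty$ with $K$ and the server parameters fixed, $M/N\to\mu$, and storage $(1+o(1))N/L$ per server. If $K\mu\le G$, the optimal load is exactly $1/L$ times the Maddah-Ali–Niesen load. Otherwise it is at least $G/(G+1)$ times that value.

We also give a scheme that draws its security keys from the secret sharing noise. When $A<I$ and $M\ge 2+L/(I-A)$, it attains the minimum storage $N/L$ exactly. At this storage, for every finite $N$ with $K(M+1)\le GN$, it is optimal to within two files of cache memory.

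## I. Introduction

In the coded caching model of Maddah-Ali and Niesen (MAN) [1], one server holding $N$ files broadcasts to $K$ users, each of which has cached $M$ files' worth of data. For integer $t=KM/N$, the MAN scheme has load $(K-t)/(t+1)$. This is optimal under uncoded placement when $N\ge K$ [2], [3].

Less is known when the placement is unrestricted. Yu, Maddah-Ali and Avestimehr [4] showed that for large $N$ the MAN load is within a factor of 2 of the optimum, and is optimal if $t\le1$ or $t\ge\lceil (K-3)/2\rceil$. Their bounds do not settle the range in between, which contains the typical case of many users with small caches.

Later work added further requirements. Sengupta, Tandon and Clancy [5] protected the broadcast from a wiretapper, and Wan *et al.* [6] allowed linear functions as demands. Yan and Tuninetti obtained security and demand privacy together by key superposition [7], and extended it to coded servers [8]. Their schemes are built from Placement Delivery Arrays (PDAs) [9]. For single-server models in which users must not learn unrequested files, Fang, Liu and Kang recently proved order optimality [10] and found the exact three-user tradeoff [11].

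Yan, Zhou and Tang [12] introduced Robust, Secure and Private Linear Function Retrieval from Blind and Adversarial servers (RSP-LFR-BA), and asked for its memory-storage-communication (MSC) region. Their scheme combines key superposition with Shamir's secret sharing [13], and achieves $1/L$ times the MAN load at the cost of at most one extra file of memory. They proved it optimal to within the factors in Table I.

We show that blindness makes a sharp converse possible. When the storage is near its minimum, blindness forces the contents of different servers to be nearly independent. This independence can replace the assumption of uncoded placement.

**Table I.** Optimality results for unrestricted codes. Here $G=1+\lfloor I/L\rfloor$ and $\mu=\lim M/N$.

| Work | Conditions | Load gap | Storage gap |
|---|---|---|---|
| [4] | one server, large $N$ | $2$ | not applicable |
| [12] | $K\le N$ or $M\ge2$ | $12(1+2A/L)$ | $2(1+2A/L)$ |
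| This work | $N\to\infty$, storage $(1+o(1))N/L$ | $1+1/G$ | $1$ |
| This work | the same, and $K\mu\le G$ | $1$ | $1$ |

The contributions are as follows.

1. We prove an outer bound on the MSC region with no restriction on the code (Theorem 2). For large libraries and near-minimum storage, it meets the first $G$ segments of the MAN curve, and hence the whole curve if $G\ge K$ (Theorem 4).
2. From any PDA we construct a scheme with the memory and load of [12], and with storage $\max\{N/L,\ R+N/(L+I-A)\}$ in place of $N/L+R$, where $R$ is the load (Theorem 1). When this equals $N/L$ and $K(M+1)\le GN$, the MAN-based scheme is optimal at that storage to within two files of memory (Theorem 3).

The converse uses conditional copies, which go back to Zhang and Yeung [14]. Drawing one copy per storage node, independently given the stored contents, also appears in Tian's work on regenerating codes [15]. Here the copying is repeated once per user, so that it imitates the set of packets cached by at least $p$ users. Such sets underlie the generalized cut-set bounds of [16]. The scheme uses packed secret sharing [17]. Jia, Sun and Jafar [18] observed, in private information retrieval, that storage noise can provide a second security guarantee at no cost.

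Section II gives the model, and Section III recalls PDAs and illustrates the converse. Section IV states the results, which are proved in Sections V–VII. Section VIII concludes.

*Notations.* We write $[a:b]=\{a,\dots,b\}$, $[n]=[1:n]$ and $X_{\mathcal S}=(X_i)_{i\in\mathcal S}$. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$, and are measured in units of one file.

## II. System Model

We use the model of [12]. Let $N\ge2$, $0\le A\le I$ and $I+2A<J\le H$, and put

$$L=J-I-2A,\qquad G=1+\lfloor I/L\rfloor,\qquad E=L+I-A .$$

The library $W=W_{[N]}$ consists of independent files, each uniform on $\mathbb F_q^B$. A trusted client holds $W$ and a random variable $U$. It gives server $h\in[H]$ a function $Z_h$ of $(W,U)$ with at most $TB$ symbols.

*Placement Phase:* User $k\in[K]$ draws a private random variable $P_k$ and caches a function $C_k$ of $(W,U,P_k)$ with at most $MB$ symbols.

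*Delivery Phase:* User $k$ wants $W_{\mathbf d_k}=\sum_n d_{k,n}W_n$, where $\mathbf d_k\in\mathbb F_q^N$. It sends server $h$ a query $Q_{k,h}$, which is a function of $(\mathbf d_k,P_k)$. An honest server broadcasts a function $X_h$ of $(Z_h,Q_{[K],h})$ with at most $RB$ symbols. A set $\mathcal A$ of at most $A$ servers may instead broadcast any signals $\widetilde X_{\mathcal A}$ generated from their contents, their queries and their own randomness.

The library, $U$, the $P_k$ and the demands are mutually independent and have finite alphabets. An RSP-LFR-BA scheme satisfies five constraints.

1. *Server Security:* $\mathsf I(W;Z_{\mathcal I})=0$ whenever $|\mathcal I|=I$.
2. *Robust Recovery:* For each set $\mathcal J$ of $J$ servers, a decoder returns $W$ from $Z_{\mathcal J}$ whenever at most $A$ of these contents have been altered.
3. *Robust Decoding:* For each such $\mathcal J$ and all demands, user $k$ obtains $W_{\mathbf d_k}$ from $(C_k,\mathbf d_k,X_{\mathcal J})$ whenever at most $A$ of these signals have been altered.
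4. *Signal Security:* $\mathsf I(W;X_{[H]\setminus\mathcal A},\widetilde X_{\mathcal A})=0$.
5. *Demand Privacy:* $\mathsf I(\mathbf d_{[K]\setminus\mathcal S};C_{\mathcal S},\mathbf d_{\mathcal S},Q_{[K],[H]},Z_{[H]}\mid W)=0$ for every $\mathcal S\subseteq[K]$.

**Definition 1.** The MSC region $\mathcal E$ is the closure of the set of triples $(M,T,R)$ attained by such schemes, over all file lengths $B$. For $M\in[1,N]$, let

$$T^*(M)=\inf\{T:(M,T,R)\in\mathcal E\text{ for some }R\},\qquad R^*(M,T)=\inf\{R:(M,T,R)\in\mathcal E\}.$$

*Remark 1.* None of the maps is assumed linear. A cache may depend in any way on all the files and on the noise used in the storage.

*Remark 2.* In [12], constraints 2 and 3 are written as conditional entropies. We state them in the form that the scheme of [12] implements, in which the decoders do not know $\mathcal A$. If the decoders are told $\mathcal A$, our four theorems hold with $L=J-I-A$. The only changes are that errors become erasures and that Lemma 2 becomes immediate.

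## III. PDAs and a Toy Example

### A. Placement Delivery Array

**Definition 2** ([9]). A $(K,F,Z,S)$ PDA is an $F\times K$ array $[a_{j,k}]$ over $\{*\}\cup[S]$ with the following properties. Every column has $Z$ stars, and every $s\in[S]$ occurs. If two distinct entries satisfy $a_{j,k}=a_{j',k'}\in[S]$, then $a_{j,k'}=a_{j',k}=*$.

For $t\in[0:K]$, the MAN scheme corresponds to a PDA with $Z/F=t/K$ and $S/F=(K-t)/(t+1)$ [9], called a MAN-PDA. Let $r_K(\mu)$ be the piecewise linear function through the points $\big(\frac tK,\frac{K-t}{t+1}\big)$, with $r_K(\mu)=0$ for $\mu\ge1$. Define

$$\ell_{u,m}(\mu)=\frac{2u-m+1}{m+1}-\frac{u(u+1)}{m(m+1)}\,\mu. \tag{1}$$

Substituting the two endpoints shows that $r_K=\ell_{K,m}$ on $\big[\frac{m-1}K,\frac mK\big]$ for each $m\in[K]$.

### B. A Toy Example

Take $(K,H,A,I,J)=(8,4,1,1,4)$, so that $L=1$ and $G=2$. Let $N$ be large, $M=N/4$ and $T\approx N$. The MAN load is $2$. The lower bound of [12] is $1/3$, and the bounds of [4] give $11/6$. We outline why the optimum is $2$. The proof is in Section VI.

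Servers 1 and 2 suffice for decoding if both are honest. For intuition, suppose that $W=Z_1+Z_2$ and that the caches are uncoded. We go through the users one at a time, keeping a partial observation $Y_p$ of each $Z_p$. Both observations start empty. At user $k$, we replace

- $Y_1$ by what $(C_k,Y_1,Z_2)$ reveals about $Z_1$;
- $Y_2$ by what $(C_k,Y_1,Y_2)$ reveals about $Z_2$.

Then $Y_1$ consists of server 1's shares of the packets cached by at least one user so far. Likewise, $Y_2$ consists of server 2's shares of the packets cached by at least two users.

For a nonlinear code, "cached by two users" has no meaning. The two updates still do, because "what a variable reveals about $Z_p$" is a channel with input $Z_p$.

Let $x_p=\mathsf I(Z_p;Y_p)/N$ and $g_p=\mathsf I(X_p;Y_p)$, and let $\Delta$ denote the change in one update. For every code, up to terms that vanish as $N\to\infty$,

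$$\Delta x_1+\Delta x_2\le\tfrac14,\qquad \Delta g_1+\Delta x_1\ge1-x_1,\qquad \sum_{p=1}^2(\Delta g_p+\Delta x_p)\ge1-x_2 .$$

Add the last two inequalities over the eight users, and use the first one together with $g_p\le R$ and $x_1\le1$. This gives $3R\ge16-1-36/4=6$.

## IV. Main Results

### A. PDA Based Schemes

**Theorem 1.** For every $(K,F,Z,S)$ PDA, the region $\mathcal E$ contains

$$\left(1+\frac ZF(N-1),\ \ \max\Big\{\frac NL,\ \frac S{LF}+\frac NE\Big\},\ \ \frac S{LF}\right).$$

In particular, $(M,T(M),R(M))\in\mathcal E$ for every $M\in[1,N]$, where

$$R(M)=\frac1L\,r_K\Big(\frac{M-1}{N-1}\Big),\qquad T(M)=\max\Big\{\frac NL,\ R(M)+\frac NE\Big\}.$$

The memory and load are those of [12]. The storage is strictly smaller than that of [12] when $A<I$ and $S>0$. The price is that each file is split into $ELF$ packets over an extension field, instead of $LF$ packets.

### B. Lower Bound

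**Theorem 2.** Let $(M,T,R)\in\mathcal E$ and $\sigma=(LT-N)/N$. Then $\sigma\ge0$, and for all $u\in[K]$ and $m\in[G]$,

$$LR\ \ge\ \ell_{u,m}\Big(\frac{M+1}N+m\sigma\Big)-\sigma . \tag{2}$$

The proof uses only constraints 1–3, and only demands for single files.

### C. Optimality of MAN-PDA Based Schemes

The next theorem concerns finite systems. We use $R(M)=0$ for $M>N$.

**Theorem 3.** Let $A<I$ and $M\in[1,N]$. Suppose that $M\ge2+L/(I-A)$ or $N\ge KE/(I-A)$. Then $T^*(M)=N/L$ and

$$\frac G{G+1}\,R(M+2)\ \le\ R^*(M,N/L)\ \le\ R(M).$$

If also $K(M+1)\le GN$, then

$$R(M+2)\ \le\ R^*(M,N/L)\ \le\ R(M).$$

For large libraries, the two files become negligible and $A=I$ is allowed.

**Theorem 4.** Fix $K,H,A,I,J$ and let $N\to\infty$. Let $M_N\in[1,N]$ and $T_N\ge T(M_N)$ satisfy $M_N/N\to\mu$ and $LT_N/N\to1$. If $K\mu\le G$, then

$$\lim_{N\to\infty}R^*(M_N,T_N)=\frac{r_K(\mu)}L . \tag{3}$$

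For any $\mu\in[0,1]$, every limit point of $R^*(M_N,T_N)$ lies between $\frac G{G+1}\cdot\frac{r_K(\mu)}L$ and $\frac{r_K(\mu)}L$.

The storage $N/L+R(M_N)$ used in [12] satisfies these hypotheses. Thus, for large libraries and $K\mu\le G$, no code with that storage has an asymptotically smaller load than the scheme of [12].

*Remark 3.* Single-server converses apply to $LR$ for every $T$. To see this, fix $P_{[K]}$ and a possible value $z$ of $Z_{[L+1:L+I]}$. By server security, for each library we can choose a value of $U$ that produces $z$. By Lemma 2 below, servers $1,\dots,L$ then form a single-server scheme of load $LR$.

Hence the large-library result of [4, Lemma 4] gives (3) for $K\mu\ge\lceil(K-3)/2\rceil$. Together with Theorem 4, this determines the whole curve as soon as $G\ge\lceil(K-3)/2\rceil$.

*Remark 4 (on the storage restriction).* With unlimited storage, the client can secret-share an encrypted copy of every signal of an arbitrary single-server scheme. Removing the restriction on $T_N$ would therefore also prove the corresponding converse for single-server linear function retrieval. We do not prove that statement.

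### D. Numerical Results

Table II evaluates the bounds for $K=100$ and $(H,A,I,J)=(7,1,4,7)$, so that $L=1$ and $G=5$. The values are limits as $N\to\infty$ with $T/N\to1$.

**Table II.** Bounds on the load.

| $K\mu$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Lower bound of [12] | 8.33 | 4.17 | 2.78 | 2.08 | 1.67 | 0.83 |
| [4, Theorems 2 and 4], via Remark 3 | 49.50 | 24.50 | 16.17 | 12.00 | 9.50 | 4.84 |
| Theorem 2 | 49.50 | 32.67 | 24.25 | 19.20 | 15.83 | 7.50 |
| Achievable load | 49.50 | 32.67 | 24.25 | 19.20 | 15.83 | 8.18 |

## V. PDA Based Scheme with Keys from the Sharing Noise

This section proves Theorem 1. Different parts of a file are hidden at different evaluation points, so that the noise of one part can mask the data of another. The caches and queries follow key superposition [7], [12].

### A. PDA Based Scheme

Let $\mathbb K$ be a finite extension of $\mathbb F_q$ with $|\mathbb K|>\max\{H+E,\ Eq^{KN}\}$. Choose distinct elements $\alpha_1,\dots,\alpha_H,\beta_1,\dots,\beta_E$ of $\mathbb K$. For $e\in[E]$, let $\mathcal B_e=\{e,\dots,e+L-1\}$, reduced modulo $E$ into $[E]$. Each $b\in[E]$ lies outside exactly $E-L=I-A$ of these sets.

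Regard file $W_n$ as $EFL$ symbols $W_{n,e,j,b}\in\mathbb K$, indexed by $e\in[E]$, $j\in[F]$ and $b\in\mathcal B_e$. For $\mathbf c\in\mathbb F_q^N$, write $W_{\mathbf c,e,j,b}=\sum_nc_nW_{n,e,j,b}$. Longer files are handled by repeating the construction with independent noise and the same queries.

*Server Storage Design:* For each $(n,e,j)$, the client independently draws a polynomial $f_{n,e,j}$, uniformly among those of degree less than $L+I$ that satisfy

$$f_{n,e,j}(\beta_b)=W_{n,e,j,b}\qquad\text{for all } b\in\mathcal B_e .$$

It also draws $S_0=\max\{0,\ ES-NF(I-A)\}$ independent uniform polynomials of degree less than $L+I$. Let $\mathbf f(x)$ be the column vector of all $NEF+S_0$ polynomials. Server $h$ stores $Z_h=\mathbf f(\alpha_h)$.

Call an entry of $\mathbf f$ *free at $b$* if its value at $\beta_b$ was not prescribed. For each $b\in[E]$, the number of such entries is $NF(I-A)+S_0\ge ES$.

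For $\mathbf Q=(\mathbf q_1,\dots,\mathbf q_K)\in(\mathbb F_q^N)^K$, let $\Phi_{\mathbf Q}$ be the $ES\times(NEF+S_0)$ matrix defined by

$$(\Phi_{\mathbf Q}\mathbf f)_{e,s}=\sum_{(j,k):\,a_{j,k}=s}\ \sum_{n=1}^Nq_{k,n}f_{n,e,j},\qquad e\in[E],\ s\in[S].$$

**Lemma 1.** There is a matrix $\Gamma$ over $\mathbb K$ such that, for every $\mathbf Q$ and every $b\in[E]$, the columns of $\Phi_{\mathbf Q}+\Gamma$ indexed by the entries free at $b$ have rank $ES$.

*Proof.* Treat the entries of $\Gamma$ as indeterminates. For each pair $(\mathbf Q,b)$, choose $ES$ of the indicated columns. Their determinant is a nonzero polynomial of degree at most one in each indeterminate. The product of these $Eq^{KN}$ determinants is nonzero and has degree less than $|\mathbb K|$ in each indeterminate. It is therefore nonzero at some point over $\mathbb K$. ∎

Fix such a public matrix $\Gamma$. The key polynomials are the entries $v_{e,s}$ of $\Gamma\mathbf f$.

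*Placement Phase:* User $k$ draws $\mathbf p_k$ uniformly from $\mathbb F_q^N$ and caches it. For all $e\in[E]$, $j\in[F]$ and $b\in\mathcal B_e$, it also caches

$$\begin{cases}W_{1,e,j,b},\dots,W_{N,e,j,b},&\text{if }a_{j,k}=*,\\ W_{\mathbf p_k,e,j,b}+v_{e,s}(\beta_b),&\text{if }a_{j,k}=s\in[S].\end{cases}$$

*Delivery Phase:* User $k$ sends $\mathbf q_k=\mathbf p_k+\mathbf d_k$ to every server. Put $\mathbf y=(\Phi_{\mathbf Q}+\Gamma)\mathbf f$. Server $h$ broadcasts $\mathbf Q$ and $\mathbf y(\alpha_h)=(\Phi_{\mathbf Q}+\Gamma)Z_h$.

### B. Verification of Constraint Conditions

*Server Security:* A polynomial of degree less than $L+I$ corresponds bijectively to its values at any $L+I$ distinct points. At most $L$ values of each polynomial are prescribed, and none of them is at a point $\alpha_h$. Hence, given $W$, the contents of any $I$ servers are jointly uniform.

*Robust Recovery:* Evaluations at $J$ points form a Reed–Solomon code of dimension $L+I=J-2A$, which corrects $A$ errors. So $\mathbf f$, and with it $W$, is recovered.

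*Robust Decoding:* Each user finds $\mathbf Q$ by majority and $\mathbf y$ by error correction. If $a_{j,k}=*$, user $k$ computes $W_{\mathbf d_k,e,j,b}$ from its cache. If $a_{j,k}=s$, then for $b\in\mathcal B_e$,

$$y_{e,s}(\beta_b)=W_{\mathbf d_k,e,j,b}+\big(W_{\mathbf p_k,e,j,b}+v_{e,s}(\beta_b)\big)+\sum_{\substack{(j',k')\ne(j,k)\\ a_{j',k'}=s}}W_{\mathbf q_{k'},e,j',b}.$$

The term in parentheses is cached. Each term of the last sum has $a_{j',k}=*$ by Definition 2, so the user can compute it.

*Signal Security:* By enlarging $\mathcal A$, we may assume $|\mathcal A|=A$. Condition on $W$ and $\mathbf Q$. The points $\beta_1,\dots,\beta_E$ and $\alpha_h$, $h\in\mathcal A$, number $E+A=L+I$. Therefore the entries of $Z_{\mathcal A}$ and the free entries of $\mathbf f(\beta_1),\dots,\mathbf f(\beta_E)$ are independent and uniform.

By Lemma 1, the tuple $(Z_{\mathcal A},\mathbf y(\beta_1),\dots,\mathbf y(\beta_E))$ is then uniform, whatever the value of $W$. This tuple gives $\mathbf y$ at $L+I$ points, so it determines all honest signals. The adversarial signals are generated from $(Z_{\mathcal A},\mathbf Q)$. Since $\mathbf Q$ is independent of $W$, all signals together are independent of $W$.

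*Demand Privacy:* The vectors $\mathbf p_k$ with $k\notin\mathcal S$ are uniform and independent of $(W,U,\mathbf p_{\mathcal S},\mathbf d_{[K]})$. The same is therefore true of the queries $\mathbf q_k$ with $k\notin\mathcal S$. Everything else seen by the coalition is a function of $(W,U,\mathbf p_{\mathcal S},\mathbf d_{\mathcal S})$, which is independent of $\mathbf d_{[K]\setminus\mathcal S}$.

### C. Performance

The vectors $\mathbf p_k$ and $\mathbf Q$ are negligible as $B\to\infty$. Counting the other symbols gives

$$M=\frac{EL(NZ+F-Z)}{EFL},\qquad R=\frac{ES}{EFL},\qquad T=\frac{NEF+S_0}{EFL}=\max\Big\{\frac NL,\ R+\frac NE\Big\},$$

where the last equality uses $I-A=E-L$. This proves the first claim of Theorem 1.

Stacking PDAs vertically, with disjoint sets of integer symbols, gives a PDA whose parameters $F,Z,S$ are the sums of theirs. Stacking copies of two consecutive MAN-PDAs thus gives $(Z/F,S/F)=(\mu,r_K(\mu))$ for every rational $\mu\in[0,1]$. The second claim follows because $\mathcal E$ is closed. ∎

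## VI. Lower Bounds of Storage Size and Communication Load

This section proves Theorem 2. The asserted inequalities are preserved under limits, so it suffices to treat one scheme. Fix a value of $P_{[K]}$ of positive probability. This does not change the law of $(W,U)$. Each cache is now a function of $(W,U)$, and each query is a function of the demands.

### A. Removing the Adversaries

The first step is the usual argument for the Singleton bound.

**Lemma 2.** The library is a function of $Z_{[L+I]}$. For fixed demands, $W_{\mathbf d_k}$ is a function of $C_k$ and the honest signals $X_{[L+I]}$.

*Proof.* Split $[L+I+1:J]$ into sets $\mathcal A_1,\mathcal A_2$ of size $A$. Take two realizations of $(W,U)$, with honest signals $X$ and $X'$, that agree on $C_k$ and on the signals of the servers $[L+I]$.

The word $(X_{[L+I]},X'_{\mathcal A_1},X_{\mathcal A_2})$ differs from each of $X_{[J]}$ and $X'_{[J]}$ in at most $A$ places. The output of user $k$ on this word is correct for both realizations, so they have the same $W_{\mathbf d_k}$. The same argument, applied to the stored contents, proves the first claim. ∎

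Fix $m\in[G]$, so that $mL\le L+I$. Divide the servers $[L+I]$ into groups $1,\dots,m$ of $L$ servers each, and a possibly empty group $m+1$. Let $\bar Z_p$ and $\bar X_p$ be the contents and honest signals of group $p$. Let $\bar Z_{-p}$ be the contents of all the other groups.

Let user $k$ demand the file $W_{D_k}$, where $D=(D_1,\dots,D_K)$ is uniform on $[N]^K$ and independent of $(W,U)$. *For the rest of this section, all entropies, mutual informations and functional dependences are conditional on $D$.*

For $p\in[m]$, the tuple $\bar Z_{-p}$ belongs to exactly $I$ servers, so $\mathsf H(W\mid\bar Z_{-p})=N$. With Lemma 2, this gives

$$N\le\mathsf H(\bar Z_p\mid\bar Z_{-p})\le\mathsf H(\bar Z_p)\le LT=(1+\sigma)N. \tag{4}$$

In particular $\sigma\ge0$. Also, $\bar X_p$ is a function of $\bar Z_p$ for every $p\in[m+1]$, and $\mathsf H(\bar X_p)\le LR$ for $p\in[m]$.

### B. A Sequence of Channels

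For $p\in[m]$ and $k\in[0:K]$, we define a channel $\Pi_p^k$ with input $(\bar Z_p,D_{[k]})$ and a finite output alphabet. The output of $\Pi_p^0$ is constant. Given $\Pi_1^{k-1},\dots,\Pi_m^{k-1}$, define *experiment $k$* as follows.

1. Draw $(W,U,D)$.
2. Conditionally independently for $p\in[m]$, obtain $Y_p$ by passing $(\bar Z_p,D_{[k-1]})$ through $\Pi_p^{k-1}$.
3. Put $V=(C_k,W_{D_k})$ and $\Omega_p=(Y_{[m]},\bar Z_{[p+1:m+1]})$ for $p\in[m]$.

Let $\Pi_p^k$ be the conditional law of $(V,\Omega_p)$ given $(\bar Z_p,D_{[k]})$ in this experiment. Define, in the same experiment,

$$x_p^k=\frac1N\,\mathsf I(\bar Z_p;V,\Omega_p),\qquad g_p^k=\mathsf I(\bar X_p;V,\Omega_p),$$

and set $x_p^0=g_p^0=0$. Then

$$x_p^k\le1+\sigma,\qquad g_p^k\le LR. \tag{5}$$

In experiment $k$, the demands $D_{[k+1:K]}$ are independent of $(W,U,D_{[k]},Y_{[m]})$. So $\Pi_p^k$ is also the conditional law of $(V,\Omega_p)$ given $(\bar Z_p,D)$. It follows that $(\bar Z_p,D,(V,\Omega_p))$ in experiment $k$ has the same law as $(\bar Z_p,D,Y_p)$ in experiment $k+1$. Since $\bar X_p$ is determined by $(\bar Z_p,D)$, in experiment $k$ we have

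$$\mathsf I(\bar Z_p;Y_p)=Nx_p^{k-1},\qquad \mathsf I(\bar X_p;Y_p)=g_p^{k-1}. \tag{6}$$

Equation (6) is the only link between different experiments that we use. Each of the next two lemmas is proved inside experiment $k$. Put

$$\nu=\frac{M+1}N+m\sigma .$$

The first lemma says that the $m$ channels together gain about one cache of information at each step.

**Lemma 3.** For every $k\in[K]$, $\ \sum_{p=1}^m(x_p^k-x_p^{k-1})\le\nu$.

*Proof.* The chain rule, applied in the order $p=m,m-1,\dots,1$, gives

$$
\begin{aligned}
\sum_{p=1}^m\mathsf H(\bar Z_p\mid V,\Omega_p)&=\mathsf H(\bar Z_{[m]}\mid V,Y_{[m]},\bar Z_{m+1})\\
&\ge\mathsf H(\bar Z_{[m]}\mid\bar Z_{m+1})-\mathsf I(\bar Z_{[m]};Y_{[m]}\mid\bar Z_{m+1})-\mathsf H(V).
\end{aligned}
$$

The first term is at least $mN$, by the chain rule and (4). Also $\mathsf H(V)\le M+1$. By the way the $Y_p$ are drawn, and by (6),

$$\mathsf I(\bar Z_{[m]};Y_{[m]}\mid\bar Z_{m+1})\le\sum_{p=1}^m\big[\mathsf H(Y_p)-\mathsf H(Y_p\mid\bar Z_p)\big]=N\sum_{p=1}^mx_p^{k-1}.$$

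Using (4) once more,

$$N\sum_{p=1}^mx_p^k=\sum_{p=1}^m\big[\mathsf H(\bar Z_p)-\mathsf H(\bar Z_p\mid V,\Omega_p)\big]\le m\sigma N+M+1+N\sum_{p=1}^mx_p^{k-1}.\qquad∎$$

The second lemma applies the decoding condition of user $k$ once for each group.

**Lemma 4.** For every $k\in[K]$ and $p\in[m]$,

$$\sum_{i=1}^p\big[(g_i^k-g_i^{k-1})+(x_i^k-x_i^{k-1})\big]\ \ge\ 1-x_p^{k-1}.$$

*Proof.* Let $\Xi$ stand for either $\bar X$ or $\bar Z$. For $i\le p$, the tuple $\Omega_p$ contains $Y_i$, and $\Omega_i$ determines both $\Omega_p$ and $\Xi_{[i+1:p]}$. Hence

$$
\begin{aligned}
\mathsf I(\Xi_{[p]};V\mid\Omega_p)&=\mathsf H(\Xi_{[p]}\mid\Omega_p)-\sum_{i=1}^p\mathsf H(\Xi_i\mid V,\Omega_p,\Xi_{[i+1:p]})\\
&\le\sum_{i=1}^p\big[\mathsf H(\Xi_i\mid Y_i)-\mathsf H(\Xi_i\mid V,\Omega_i)\big].
\end{aligned}
$$

By (6), the two choices of $\Xi$ give

$$\mathsf I(\bar X_{[p]};V\mid\Omega_p)\le\sum_{i=1}^p(g_i^k-g_i^{k-1}), \tag{7}$$

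$$\mathsf I(W;V\mid\Omega_p)\le\mathsf I(\bar Z_{[p]};V\mid\Omega_p)\le N\sum_{i=1}^p(x_i^k-x_i^{k-1}). \tag{8}$$

The first inequality in (8) holds because $(\bar Z_{[p]},\Omega_p)$ determines $W$, by Lemma 2.

The tuple $\Omega_p$ determines $\bar X_{[p+1:m+1]}$. So by Lemma 2, $W_{D_k}$ is a function of $(C_k,\Omega_p,\bar X_{[p]})$, and

$$\mathsf I(\bar X_{[p]};V\mid\Omega_p)\ge\mathsf I(\bar X_{[p]};W_{D_k}\mid C_k,\Omega_p)=\mathsf H(W_{D_k}\mid C_k,\Omega_p). \tag{9}$$

The channels $\Pi_i^{k-1}$ do not read $D_k$. Thus $D_k$ is uniform and independent of $(W,C_k,\Omega_p,D_{[K]\setminus\{k\}})$, which gives

$$\mathsf H(W_{D_k}\mid C_k,\Omega_p)=\frac1N\sum_{n=1}^N\mathsf H(W_n\mid C_k,\Omega_p)\ge\frac1N\,\mathsf H(W\mid V,\Omega_p). \tag{10}$$

Finally we use blindness. The variables $Y_i$ with $i\ne p$ are generated from $\bar Z_{-p}$ with fresh randomness, and $\bar Z_{-p}$ is independent of $W$. Therefore

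$$
\begin{aligned}
\mathsf H(W\mid\Omega_p)&\ge\mathsf H(W\mid\bar Z_{-p},Y_{[m]})=\mathsf H(W\mid\bar Z_{-p},Y_p)\\
&\ge N-\mathsf I(W,\bar Z_{-p};Y_p)\ge N-\mathsf I(\bar Z_p;Y_p)=N(1-x_p^{k-1}),
\end{aligned} \tag{11}
$$

where the last inequality is data processing. Combining (7)–(11),

$$\sum_{i=1}^p(g_i^k-g_i^{k-1})\ge\frac{\mathsf H(W\mid\Omega_p)-\mathsf I(W;V\mid\Omega_p)}N\ge1-x_p^{k-1}-\sum_{i=1}^p(x_i^k-x_i^{k-1}).\qquad∎$$

### C. Proof of Theorem 2

Lemma 3 gives $\sum_px_p^k\le k\nu$ for every $k$. Sum Lemma 4 over $k\in[u]$ and $p\in[m]$. The left side telescopes in $k$, so

$$\sum_{i=1}^m(m+1-i)(g_i^u+x_i^u)\ \ge\ mu-\sum_{k=1}^u\sum_{p=1}^mx_p^{k-1}\ \ge\ mu-\binom u2\nu .$$

By (5), the left side is at most

$$\binom{m+1}2LR+\sum_{i=1}^m(m-i)x_i^u+\sum_{i=1}^mx_i^u\ \le\ \binom{m+1}2LR+\binom m2(1+\sigma)+u\nu .$$

Hence

$$\binom{m+1}2LR\ \ge\ mu-\binom m2(1+\sigma)-\binom{u+1}2\nu .$$

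Dividing by $\binom{m+1}2$ gives $LR\ge\ell_{u,m}(\nu)-\frac{m-1}{m+1}\sigma$, which implies (2). ∎

## VII. Optimality of MAN-PDA Based Schemes

We use the standard estimate

$$r_K(\mu)\le\frac{1-\mu}\mu,\qquad0<\mu\le1. \tag{12}$$

To verify it, put $z=K\mu$. For every $m\in[K]$, (1) gives

$$\mu\big(\ell_{K,m}(\mu)+1\big)=\frac{K+1}K\cdot\frac{z(2m-z)}{m(m+1)}\le\frac{K+1}K\cdot\frac m{m+1}\le1 .$$

Let $\lambda(\mu)$ be the maximum of $0$ and the values $\ell_{u,m}(\mu)$ for $u\in[K]$ and $m\in[G]$.

**Lemma 5.** For every $\mu\ge0$, $\ \lambda(\mu)\ge\frac G{G+1}r_K(\mu)$. If $K\mu\le G$, then $\lambda(\mu)\ge r_K(\mu)$.

*Proof.* Both claims are trivial for $\mu\ge1$, so let $\mu<1$. If $K\mu\le G$, take $u=K$ and $m=\max\{1,\lceil K\mu\rceil\}$. Then $m\le\min\{K,G\}$ and $\ell_{K,m}(\mu)=r_K(\mu)$.

If $K\mu>G$, take $m=G$. As a function of a real variable $u$, the expression $\ell_{u,G}(\mu)$ is concave. It equals $\frac G{G+1}\cdot\frac{1-\mu}\mu$ at both $u=G/\mu-1$ and $u=G/\mu$. It is therefore at least this value at $u=\lfloor G/\mu\rfloor$, which lies in $[K]$. Now apply (12). ∎

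### A. Proof of Theorem 3

If $M\ge2+L/(I-A)$, then $M-1\ge E/(I-A)$, and (12) gives

$$LR(M)\le\frac{N-M}{M-1}\le\frac{N(I-A)}E .$$

If $N\ge KE/(I-A)$, the same bound follows from $LR(M)\le K$. In either case $R(M)+N/E\le N/L$. Theorem 1 then gives $(M,N/L,R(M))\in\mathcal E$. Theorem 2 gives $T\ge N/L$ throughout $\mathcal E$, so $T^*(M)=N/L$.

At $T=N/L$ we have $\sigma=0$, and Theorem 2 gives

$$LR^*(M,N/L)\ge\lambda\Big(\frac{M+1}N\Big).$$

Since $r_K$ is nonincreasing,

$$r_K\Big(\frac{M+1}N\Big)\ge r_K\Big(\frac{M+1}{N-1}\Big)=LR(M+2).$$

Both lower bounds now follow from Lemma 5. ∎

### B. Proof of Theorem 4

By Theorem 1, $R^*(M_N,T_N)\le R(M_N)$, which tends to $r_K(\mu)/L$. In Theorem 2 we have $\sigma\to0$ and $(M_N+1)/N\to\mu$. Passing to the limit in (2) for each pair $(u,m)$ gives

$$\liminf_{N\to\infty}LR^*(M_N,T_N)\ge\lambda(\mu).$$

Lemma 5 completes the proof. ∎

## VIII. Conclusion

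For blind servers with near-minimum storage and a large library, the first $G=1+\lfloor I/L\rfloor$ segments of the MAN curve, scaled by $1/L$, are optimal among all codes. The remaining segments are within a factor $1+1/G$. When $A<I$ and $M\ge2+L/(I-A)$, signal security needs no storage beyond the secret sharing minimum $N/L$.

The full MSC region is not determined here. The exact load remains open for storage well above the minimum, for small libraries, and for $G<K\mu<\lceil(K-3)/2\rceil$. When $I<L$ there is only one group of servers, and the method does not improve on the factor 2 of [4].

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] K. Wan, D. Tuninetti and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, 2020.

[3] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," arXiv:1609.07817.

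[4] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

[5] A. Sengupta, R. Tandon and T. C. Clancy, "Fundamental limits of caching with secure delivery," arXiv:1312.3961.

[6] K. Wan, H. Sun, M. Ji, D. Tuninetti and G. Caire, "On optimal load-memory tradeoff of cache-aided scalar linear function retrieval," arXiv:2001.03577.

[7] Q. Yan and D. Tuninetti, "Key superposition simultaneously achieves security and privacy in cache-aided linear function retrieval," arXiv:2009.06000.

[8] Q. Yan and D. Tuninetti, "Robust, private and secure cache-aided scalar linear function retrieval from coded servers," arXiv:2102.03683.

[9] Q. Yan, M. Cheng, X. Tang and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, 2017.

[10] H. Fang, N. Liu and W. Kang, "Order-optimal coded caching with file and demand privacy," arXiv:2610.06998.

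[11] H. Fang, N. Liu and W. Kang, "The exact memory-rate tradeoff for three-user secure coded caching," arXiv:2611.06311.

[12] Q. Yan, Z. Zhou and X. Tang, "Robust, secure and private cache-aided scalar linear function retrieval from distributed system with blind and adversarial servers," arXiv:2301.08711.

[13] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[14] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[15] C. Tian, "Exact storage–repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes," arXiv:2611.40189.

[16] A. Salimi, T. Liu and S. Cui, "Generalized cut-set bounds for broadcast networks," *IEEE Trans. Inf. Theory*, 2015.

[17] M. Franklin and M. Yung, "Communication complexity of secure computation," in *Proc. ACM STOC*, 1992.

[18] Z. Jia, H. Sun and S. A. Jafar, "Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval," arXiv:1808.07457.
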